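\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\DNN}{\operatorname{DNN}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\MPCC}{\operatorname{MPCC}}
\newcommand{\mini}{\operatorname*{minimize}}
\newcommand{\st}{\text{subject to}}

\begin{document}

\title{Characterizing Stationarity in Problems with Neural Network Surrogates\\ without General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization problems that contain a trained ReLU network, together with their reformulation as mathematical programs with complementarity constraints (MPCCs). Yang, Balaprakash, and Leyffer related stationarity of the first problem to strong stationarity of the second under a general position assumption. We remove this assumption. Let $d$ be the dimension of the set of biactive multipliers, which is at most the rank deficiency of the active gradients. We prove that a point is directionally stationary if and only if it is strongly stationary for a family of at most $\binom{2d}{d}$ restrictions of the MPCC that cover all activation patterns and fix at most $d$ neurons each. At such a point, $2^d$ multipliers, each with the signs of strong stationarity outside $d$ neurons, generate multipliers for all patterns, and fewer than $2^{d+1}$ of the biactive complementarity conditions are needed. No bound depends on the size of the network. The bounds $d$ and $2^d$ are exact, and $2^{d+1}$ is optimal within a factor of two. We also show that Clarke stationarity, for which the original equivalence was stated, is not determined by the multipliers and is NP-complete to recognize, even for two layers in general position.
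\end{abstract}

\section{Introduction and Background}\label{sec:intro}

When a deep neural network (DNN) replaces an expensive simulation in a design or control model, the result is a problem of the form
\begin{equation}\label{eq:embedded}
 \mini_{x\in\R^n}\; f(\DNN(x),x)\quad\st\quad c(\DNN(x),x)\le 0.
\end{equation}
We call \eqref{eq:embedded} the \emph{embedded formulation}. The weights are fixed, and $\DNN(x)=x^L$ is computed from $x^0=x$ by
\[
 z^\ell=(W^\ell)^Tx^{\ell-1}+b^\ell,\qquad x^\ell=\ReLU(z^\ell)=\max(z^\ell,0),\qquad \ell=1,\ldots,L.
\]
An affine output layer can be absorbed into $f$ and $c$, and bounds on $x$ into $c$. Treating all neuron values as variables gives the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{eq:mpcc}
 \mini_{x^0,\ldots,x^L}\; f(x^L,x^0)\quad\st\quad c(x^L,x^0)\le0,\quad 0\le x^\ell\perp x^\ell-z^\ell\ge0,\quad \ell=1,\ldots,L.
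\end{equation}

The main theorem of Yang, Balaprakash, and Leyffer \cite[Theorem 2]{YBL} states that a point is stationary for \eqref{eq:embedded} exactly when it is strongly stationary for \eqref{eq:mpcc}, provided that the neurons with zero input define hyperplanes in general position. The hypothesis cannot simply be deleted. For example, let $x^1_1=x^1_2=\ReLU(x)$ with $x\in\R$, and let
\begin{equation}\label{eq:abs}
 f=4x^1_1-2x^1_2-x .
\end{equation}
The embedded objective is $|x|$, so the origin is a strict minimizer. It is not strongly stationary, because the two multipliers of the second neuron add up to $-2$. Our aim is to find the form that the equivalence takes for an arbitrary network. We need only the following.

\begin{assumption}
The functions $f$ and $c$ are continuously differentiable, and $x^*$ is feasible for \eqref{eq:embedded}.
\end{assumption}

We identify $x^*$ with the feasible point of \eqref{eq:mpcc} obtained by evaluating the network at $x^*$.

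\paragraph{Outline and Contributions.}
We begin in Section~\ref{sec:embedded} by fixing the notion of stationarity. The theorem in \cite{YBL} is stated for Clarke stationarity, and one of its implications fails in that form. We therefore work with directional stationarity, for which the general position case is correct and known.

Section~\ref{sec:mpcc} contains our main result, Theorem~\ref{thm:main}. It replaces general position by a number $d\ge0$, the \emph{defect}, which is defined at every feasible point. If $m$ neurons have zero input, the classical description of stationarity uses one multiplier for each of the $2^m$ activation patterns. We show that stationarity is equivalent to each of the following.
\begin{itemize}
\item Every pattern has a multiplier that meets the conditions of strong stationarity at all but $d$ neurons, and those of M-stationarity at the rest.
\item The convex hull of at most $2^d$ such multipliers contains a multiplier for every pattern.
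\item There is one set of at most $2^{d+1}-d-2$ neurons such that every way of fixing their activations makes the point strongly stationary.
\item The patterns are covered by at most $\binom{2d}{d}$ restrictions of \eqref{eq:mpcc}, each fixing at most $d$ neurons, for which the point is strongly stationary.
\end{itemize}
For $d=0$ each statement is strong stationarity itself. None of the bounds involves the depth, the width, the input dimension, or $m$.

Section~\ref{sec:limits} examines how far these results can be pushed. The first two bounds are exact for every $d$, the third cannot be lowered below $2^d-1$, and the fourth cannot be lowered below $2^d$. We then show that no condition on the multipliers alone describes Clarke stationarity, and that recognizing it is NP-complete even in general position.

\paragraph{Related Work.}
Scheel and Scholtes \cite{SS} proved that strong stationarity characterizes the absence of first-order descent under a linear independence condition. Griewank and Walther \cite{GW} obtained the corresponding result for functions in abs-normal form, and Hegerhorst-Schultchen et al.~\cite{HKS} connected the two settings. These results concern defect zero. For the training loss of networks with one hidden layer, Tian and So \cite{TS1} determined when the chain rule is exact.

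Without linear independence, the standard necessary condition is M-stationarity \cite{FKO,H1}. Several refinements are close to our first statement. When a suitable working set of independent gradients exists, Gfrerer's strong M-stationarity \cite{Gf} provides one M-stationary multiplier that has the strong signs at every pair contained in the working set. This anticipates the bound $d$ for a single multiplier. Harder \cite{H2} obtained multipliers with prescribed sign conditions by interpolating between branch multipliers and applying the Poincar\'e--Miranda theorem, and we use this idea. Wang and Biegler \cite{WB} characterize B-stationarity by the existence of an M-stationary multiplier on each of the $2^m$ branches. Our first statement combines a prescribed branch with the bound $d$. The other three, which bound the total number of multipliers and of neurons independently of $m$, are our main contribution. Their proofs use counting techniques from \cite{AK,CHS,Cl,Fr}, which we credit where they appear.

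Testing stationarity of general piecewise affine functions is hard \cite{TS2}, also with the dimension as a parameter \cite{Ye}. Under linear independence, directional stationarity is easy to test \cite{GW}, whereas testing subdifferential regularity remains hard \cite{WG}. Our last result places Clarke stationarity on the hard side.

\section{Stationarity of the Embedded Formulation}\label{sec:embedded}

Write $F(x)=f(\DNN(x),x)$ and $G(x)=c(\DNN(x),x)$. Since the network is piecewise affine, both functions have one-sided directional derivatives.

\begin{definition}\label{def:stat}
The point $x^*$ is (directionally) \emph{stationary} for \eqref{eq:embedded} if $F'(x^*;h)\ge0$ for every $h$ that satisfies $G_j'(x^*;h)\le0$ for all $j$ with $G_j(x^*)=0$.
\end{definition}

This condition is necessary for a local minimum when the active components of $c$ are affine. Without active constraints it says that zero is a Fr\'echet subgradient of $F$.

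Clarke stationarity asks only that zero lie in the convex hull $\partial F(x^*)$ of the limits of nearby gradients. It does not imply strong stationarity, even under the hypotheses of \cite{YBL}. Indeed, take a single neuron $x^1=\ReLU(x)$ and $f=-x^1$. Then $0\in\partial F(0)=[-1,0]$, but the two multipliers of the neuron add up to $-1$. We return to Clarke stationarity in Section~\ref{sec:clarke}.

We next describe the directional derivatives. Call a neuron \emph{active}, \emph{inactive}, or a \emph{kink} according to whether its input $z^\ell_i$ at $x^*$ is positive, negative, or zero. Number the kinks $1,\ldots,m$ in order of their layers. Consider increments $\delta=(\delta^0,\ldots,\delta^L)$ of the variables of \eqref{eq:mpcc} that satisfy
\begin{equation}\label{eq:subspace}
 \delta^\ell_i=\big[(W^\ell)^T\delta^{\ell-1}\big]_i\ \text{ at active neurons},\qquad \delta^\ell_i=0\ \text{ at inactive neurons}.
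\end{equation}
This subspace is parametrized by $h=\delta^0$ and the vector $y\in\R^m$ of increments at the kinks. On it, the linearized changes of the kink inputs, of the objective, and of the $q$ active constraints have the forms
\[
 Ah+My,\qquad a^Th+g^Ty,\qquad Ch+Dy,
\]
respectively, where $M$ is strictly lower triangular. The directional derivatives in Definition~\ref{def:stat} are obtained by inserting the unique solution $y=y(h)$ of
\begin{equation}\label{eq:local}
 y=\max(Ah+My,0).
\end{equation}
The rows of $A$ are the normals of the hyperplanes in \cite[Proposition 2]{YBL}. All these hyperplanes pass through $x^*$, so \emph{general position} means that $\rank A=m$.

\section{Describing Stationarity with Complementarity Multipliers}\label{sec:mpcc}

We first express stationarity as a property of a convex set of multipliers. We then study arbitrary convex sets with this property and deduce the main theorem.

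\subsection{Multipliers and the Defect}

Let $\mathcal L=f+\mu^Tc$, where $\mu\ge0$ vanishes on inactive constraints. Attach multipliers $\nu^{\ell,+}$ to $x^\ell\ge0$ and $\nu^{\ell,-}$ to $x^\ell-z^\ell\ge0$. The multiplier equations of \eqref{eq:mpcc} at $x^*$ are
\begin{equation}\label{eq:kkt}
\begin{aligned}
 &\nabla_{x^0}\mathcal L+W^1\nu^{1,-}=0,\qquad \nu^{L,+}+\nu^{L,-}=\nabla_{x^L}\mathcal L,\\
 &\nu^{\ell,+}+\nu^{\ell,-}=W^{\ell+1}\nu^{\ell+1,-},\qquad \ell=1,\ldots,L-1,\\
 &\nu^{\ell,+}_i=0\text{ at active neurons},\qquad \nu^{\ell,-}_i=0\text{ at inactive neurons}.
\end{aligned}
\end{equation}
The point is \emph{strongly stationary} if some solution has both multipliers nonnegative at every kink \cite{SS}.

We index the kink multipliers $\nu=(\nu^+,\nu^-)$ by the set $\Lambda=\{1,\ldots,m\}\times\{+,-\}$ of \emph{literals}. The opposite of $l=(i,\pm)$ is $\bar l=(i,\mp)$. For $J\subset\Lambda$ we let $\bar J=\{\bar l:l\in J\}$ and write $\nu_J$ for the subvector indexed by $J$. The set $J$ is \emph{consistent} if $J\cap\bar J=\emptyset$, and a \emph{pattern} is a consistent set with $m$ elements. Finally, let
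\[
 N(\nu)=\{l\in\Lambda:\nu_l<0\}.
\]

\begin{definition}
Let $\Omega\subset\R^\Lambda$ be the polyhedron formed by the kink multipliers of all solutions of \eqref{eq:kkt}, with $\mu$ as above. The \emph{defect} at $x^*$ is $d=\dim\Omega$, with $d=0$ if $\Omega$ is empty.
\end{definition}

\begin{definition}
A convex set $\Theta\subset\R^\Lambda$ is \emph{complete} if $\Theta_\sigma=\{\nu\in\Theta:\nu_\sigma\ge0\}$ is nonempty for every pattern $\sigma$.
\end{definition}

The first assertion of the next lemma is the usual branchwise description of stationarity; compare \cite{SS,H1}.

\begin{lemma}\label{lem:farkas}
The point $x^*$ is stationary for \eqref{eq:embedded} if and only if $\Omega$ is complete. Moreover,
\begin{equation}\label{eq:defect}
 d\le m+q-\rank\begin{pmatrix}A\\ C\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient equations in \eqref{eq:kkt} say that, for all increments $\delta$,
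\[
 \nabla\mathcal L^T\delta=\sum_{\ell=1}^L\Big((\nu^{\ell,+})^T\delta^\ell+(\nu^{\ell,-})^T\big(\delta^\ell-(W^\ell)^T\delta^{\ell-1}\big)\Big).
\]
At a neuron that is not a kink, one multiplier is zero. The other is free and multiplies the corresponding equation of \eqref{eq:subspace}. These free multipliers can be chosen to satisfy the identity exactly when it holds on the subspace \eqref{eq:subspace}. Put $u_{(i,+)}=y_i$ and $u_{(i,-)}=(y-Ah-My)_i$. Then $\nu\in\Omega$ if and only if there is $\mu\in\R^q$, $\mu\ge0$, with
\begin{equation}\label{eq:identity}
 a^Th+g^Ty+\mu^T(Ch+Dy)=\nu^Tu\qquad\text{for all }(h,y).
\end{equation}
The solution set of \eqref{eq:local} is the union over all patterns $\sigma$ of the cones $\{(h,y):u_\sigma\ge0,\ u_{\bar\sigma}=0\}$. By Farkas' lemma, $a^Th+g^Ty$ is nonnegative on the part of such a cone where $Ch+Dy\le0$ if and only if $\Omega_\sigma\neq\emptyset$. This proves the first assertion.

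Comparing coefficients in \eqref{eq:identity} gives
\[
 a+C^T\mu+A^T\nu^-=0,\qquad \nu^++\nu^-=g+D^T\mu+M^T\nu^-.
\]
The first equation confines $(\mu,\nu^-)$ to an affine space whose dimension is the right-hand side of \eqref{eq:defect}, unless it has no solution. The second makes $\nu^+$ an affine function of $(\mu,\nu^-)$.
\end{proof}

For a consistent set $J$, let $\MPCC(J)$ be the restriction of \eqref{eq:mpcc} in which the activations of the neurons in $J$ are fixed. That is, the complementarity constraint of a neuron is replaced by $x_i^\ell-z_i^\ell=0$, $x_i^\ell\ge0$ if its literal in $J$ has sign $+$, and by $x_i^\ell=0$, $x_i^\ell-z_i^\ell\ge0$ if it has sign $-$. The multiplier of an equation is free, so
\begin{equation}\label{eq:restricted}
 x^*\text{ is strongly stationary for }\MPCC(J)\iff N(\nu)\subset\bar J\text{ for some }\nu\in\Omega.
\end{equation}
We will also use a stronger property.

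\begin{definition}
For a consistent set $J$, a vector $\nu\in\R^\Lambda$ is \emph{$J$-strong} if $N(\nu)\subset\bar J$ and $\nu_J=0$.
\end{definition}

A $J$-strong vector is nonnegative on every pattern that contains $J$. At each kink it has either two nonnegative entries or a zero entry, which is the sign condition of M-stationarity. A $J$-strong element of $\Omega$ proves strong stationarity for the network in which the ReLU of each neuron in $J$ is replaced by the identity (sign $+$) or by zero (sign $-$).

\subsection{Constructing Nearly Strong Multipliers}

Let $\Theta\subset\R^\Lambda$ be convex with $\dim\Theta\le d$. Call a strictly positive vector $\epsilon\in\R^\Lambda$ \emph{generic} if no point of $\Theta+\epsilon$ has more than $d$ zero entries. The projection of $\Theta$ onto any $d+1$ coordinates lies in a hyperplane. Hence the positive vectors that are not generic lie in finitely many hyperplanes, and there are generic vectors arbitrarily close to zero.

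Our first proposition combines this perturbation with an interpolation argument like that of Harder \cite{H2}.

\begin{proposition}\label{prop:branch}
Let $\Theta$ be complete with $\dim\Theta\le d$, and let $\sigma$ be a pattern. Then $\Theta$ contains a $J$-strong vector for some $J\subset\sigma$ with $|J|\le d$.
\end{proposition}

\begin{proof}
Let $\sigma_i$ be the literal of neuron $i$ in $\sigma$. Choose $v^\tau\in\Theta_\tau$ for every pattern $\tau$, and define
\[
 \nu(t)=\sum_\tau\Big(\prod_{i:\,\sigma_i\in\tau}t_i\prod_{i:\,\sigma_i\notin\tau}(1-t_i)\Big)v^\tau,\qquad t\in[0,1]^m.
\]
This is a convex combination, so $\nu(t)\in\Theta$. By the choice of the $v^\tau$,
\begin{equation}\label{eq:faces}
 t_i=1\ \Rightarrow\ \nu_{\sigma_i}(t)\ge0,\qquad\quad t_i=0\ \Rightarrow\ \nu_{\bar\sigma_i}(t)\ge0.
\end{equation}
Let $\epsilon$ be generic, and let $\Pi$ be the projection onto $[0,1]$. Brouwer's theorem gives $t\in[0,1]^m$ with
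\[
 t_i=\Pi\big(t_i-\nu_{\sigma_i}(t)-\epsilon_{\sigma_i}\big),\qquad i=1,\ldots,m.
\]
We distinguish three cases for each $i$.
\begin{enumerate}
\item $t_i=1$: by \eqref{eq:faces} the argument of $\Pi$ is less than $1$, so this case does not occur.
\item $0<t_i<1$: then $\nu_{\sigma_i}(t)=-\epsilon_{\sigma_i}$.
\item $t_i=0$: then $\nu_{\sigma_i}(t)\ge-\epsilon_{\sigma_i}$, and $\nu_{\bar\sigma_i}(t)\ge0$ by \eqref{eq:faces}.
\end{enumerate}
Let $J=\{\sigma_i:t_i>0\}$. The vector $\nu(t)+\epsilon$ vanishes on $J$, so $|J|\le d$. Now let $\epsilon\to0$ through generic vectors, and pass to a subsequence on which $J$ is constant and $t$ converges to some $t^*$. Then $\nu(t^*)\in\Theta$ vanishes on $J$ and has two nonnegative entries at every neuron outside $J$.
\end{proof}

Different patterns may receive different vectors in Proposition~\ref{prop:branch}. To control them together, we shrink $\Theta$ as far as completeness allows and examine the vertices of what remains. We say that consistent sets $J$ and $J'$ \emph{conflict} if $J\cap\bar J'\ne\emptyset$.

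\begin{proposition}\label{prop:hull}
Let $\Theta$ be complete with $\dim\Theta\le d$. There are $k\le2^d$ pairwise conflicting consistent sets $J_1,\ldots,J_k$ of size at most $d$, and $J_r$-strong vectors $v^r\in\Theta$, such that the convex hull of $v^1,\ldots,v^k$ is complete.
\end{proposition}

\begin{proof}
Replacing $\Theta$ by the convex hull of one point from each $\Theta_\sigma$, we may assume that it is compact. Suppose first that no point of $\Theta$ has more than $d$ zero entries.

By compactness, the intersection of a chain of compact complete subsets of $\Theta$ is complete. Zorn's lemma therefore gives a minimal compact complete set $P\subset\Theta$. By minimality, $P$ equals the convex hull of any selection of one point from each $P_\sigma$. In particular, $P$ is a polytope.

Let $v$ be a vertex of $P$. There is a pattern $\sigma$ with
\begin{equation}\label{eq:forced}
 P_\sigma=\{v\}.
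\end{equation}
Otherwise we could select a point other than $v$ from every $P_\sigma$, and the convex hull of this selection would miss the vertex $v$. Fix such a pattern and put $J_v=\{l\in\sigma:v_l=0\}$, so that $|J_v|\le d$. Proposition~\ref{prop:branch}, applied to $P$ and $\sigma$, gives a $J$-strong vector with $J\subset\sigma$. This vector lies in $P_\sigma$ and hence equals $v$. It follows that $J\subset J_v$ and that $v$ is $J_v$-strong.

Let $v'$ be another vertex, and suppose that $v'$ is nonnegative on $J_v$. Since $v$ is strictly positive on $\sigma\setminus J_v$, the point $v+s(v'-v)$ lies in $P_\sigma$ for small $s>0$. This contradicts \eqref{eq:forced}. Therefore $J_v$ meets $N(v')\subset\bar J_{v'}$, which means that $J_v$ and $J_{v'}$ conflict.

No pattern contains two conflicting sets, and each $J_v$ is contained in at least a fraction $2^{-d}$ of all patterns. Thus $P$ has at most $2^d$ vertices, and these are the required vectors.

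In the general case, we apply this result to $\Theta+\epsilon$ for generic $\epsilon$. That set is complete because $\epsilon>0$. Let $\epsilon\to0$, and pass to a subsequence on which $k$ and $J_1,\ldots,J_k$ are constant and the $k$ vectors converge. The limits lie in $\Theta$ and are $J_r$-strong. For each pattern $\sigma$, the coefficients of a convex combination that is nonnegative on $\sigma$ have a convergent subsequence. Hence the convex hull of the limits is complete.
\end{proof}

\subsection{Counting Neurons and Restrictions}

The sets in Proposition~\ref{prop:hull} involve at most $d\,2^d$ neurons. Because they conflict, the factor $d$ can be replaced by $2$. We adapt the weighting argument that Chiarelli, Hatami, and Saks \cite{CHS} devised for Boolean functions of bounded degree.

\begin{lemma}\label{lem:neurons}
A family of pairwise conflicting consistent sets of size at most $d$ involves at most $2^{d+1}-d-2$ neurons.
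\end{lemma}

\begin{proof}
For such a family $\mathcal J$, let $w_i(\mathcal J)=2^{-s}$, where $s$ is the largest size of a member that involves neuron $i$. Let $w_i(\mathcal J)=0$ if there is no such member. For a literal $l$, form $\mathcal J|l$ by discarding the members that contain $\bar l$ and deleting $l$ from the others. The remaining members still conflict pairwise. If $i$ is not the neuron of $l$, then
\begin{equation}\label{eq:average}
 w_i(\mathcal J)\le\tfrac12\big(w_i(\mathcal J|l)+w_i(\mathcal J|\bar l)\big).
\end{equation}
Indeed, if $i$ occurs in both new families, then both weights on the right are at least $w_i(\mathcal J)$. If $i$ occurs in $\mathcal J$ but not in $\mathcal J|\bar l$, then every member involving $i$ contains $l$, and $w_i(\mathcal J|l)=2w_i(\mathcal J)$. The case with $l$ and $\bar l$ exchanged is the same.

We show by induction on the largest size $s$ of a member that
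\[
 \sum_iw_i(\mathcal J)\le\omega_s:=\sum_{j=1}^sj2^{-j}.
\]
This is clear for $s=0$ and for the empty family. Otherwise, let $I$ be the set of neurons of a largest member. These neurons have total weight $s2^{-s}$. Restrict $\mathcal J$ successively by an independent, uniformly random literal of each neuron in $I$. Every member involves a neuron of $I$, so all members of the resulting family have size at most $s-1$. By \eqref{eq:average} and the induction hypothesis, the neurons outside $I$ have total weight at most $\omega_{s-1}$ in $\mathcal J$. This completes the induction.

Every neuron that occurs has weight at least $2^{-d}$. Their number is therefore at most $2^d\omega_d=2^{d+1}-d-2$.
\end{proof}

To count restrictions we use the skew two-families theorem \cite{Fr}: if $V_1,\ldots,V_k$ and $B_1,\ldots,B_k$ are sets of size at most $d$, with $V_r\cap B_r=\emptyset$ for all $r$ and $V_r\cap B_s\ne\emptyset$ for $r<s$, then $k\le\binom{2d}{d}$. The next proposition is a variant of Clarkson's bound on local minima in arrangements \cite{Cl}, proved in the manner of Alon and Kalai \cite{AK}.

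\begin{proposition}\label{prop:count}
Let $\Theta\subset\R^\Lambda$ be closed and convex with $\dim\Theta\le d$. At most $\binom{2d}{d}$ of the inclusion-minimal members of $\{N(\nu):\nu\in\Theta\}$ have size at most $d$.
\end{proposition}

\begin{proof}
Let $V_1,\ldots,V_k$ be these members, and let $v^r$ be the point of least Euclidean norm in the nonempty closed convex set $\{\nu\in\Theta:N(\nu)\subset V_r\}$. By minimality, $N(v^r)=V_r$, so the points $v^r$ are distinct. Number them so that $\|v^1\|\le\cdots\le\|v^k\|$.

Fix $s$. The convex set $U=\{\nu\in\Theta:\|\nu\|<\|v^s\|\}$ and the convex sets $\{\nu\in\Theta:\nu_l\ge0\}$, $l\notin V_s$, have no common point. By Helly's theorem in the affine hull of $\Theta$, some subfamily of at most $d+1$ of them has no common point. This subfamily includes $U$, because all the other sets contain $v^s$. Hence there is $B_s\subset\Lambda\setminus V_s$ with $|B_s|\le d$ such that $v^s$ has least norm in $\{\nu\in\Theta:\nu_{B_s}\ge0\}$.

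A point of least norm in a convex set is unique. For $r<s$ the point $v^r$ must therefore have a negative entry in $B_s$, that is, $V_r\cap B_s\neq\emptyset$. The two-families theorem gives the bound.
\end{proof}

\subsection{Equivalence of the Two Formulations}

These results combine to give the equivalence for every network.

\begin{theorem}\label{thm:main}
Let $x^*$ be a feasible point with defect $d$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The point $x^*$ is stationary for the embedded formulation \eqref{eq:embedded}.
\item[(b)] Every pattern contains a set $J$ with $|J|\le d$ for which $\Omega$ has a $J$-strong element.
\item[(c)] There are at most $2^d$ elements of $\Omega$, each $J$-strong for some $J$ with $|J|\le d$, whose convex hull is complete.
\item[(d)] There is a set $K$ of at most $2^{d+1}-d-2$ kinks such that $x^*$ is strongly stationary for $\MPCC(J)$ whenever $J$ consists of one literal for each neuron in $K$.
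\item[(e)] There are $k\le\binom{2d}{d}$ consistent sets $J_1,\ldots,J_k$ of size at most $d$ such that every pattern contains one of them and $x^*$ is strongly stationary for each $\MPCC(J_r)$.
\end{enumerate}
For $d=0$, each of (b)--(e) says that $x^*$ is strongly stationary for \eqref{eq:mpcc}.
\end{theorem}

\begin{proof}
If $N(\nu)\subset\bar J$ and $J$ is contained in a pattern $\sigma$, then $\nu_\sigma\ge0$. Together with \eqref{eq:restricted}, this shows that each of (b), (d), and (e) makes $\Omega$ complete. So does (c), because $\Omega$ is convex. By Lemma~\ref{lem:farkas}, each of the four statements implies (a).

Conversely, assume (a), so that $\Omega$ is complete. Proposition~\ref{prop:branch} gives (b), and Proposition~\ref{prop:hull} gives (c).

For (d), let $K$ consist of the neurons involved in the sets of Proposition~\ref{prop:hull}. Lemma~\ref{lem:neurons} bounds its size. The vectors $v^r$, and hence all points of their convex hull $P$, have two nonnegative entries at every kink outside $K$. Given $J$ as in (d), extend it to a pattern $\sigma$ and take $\nu\in P_\sigma$. Then $N(\nu)\subset\bar J$, and \eqref{eq:restricted} applies.

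For (e), let $V_1,\ldots,V_k$ be the consistent sets among those counted in Proposition~\ref{prop:count} for $\Theta=\Omega$, and put $J_r=\bar V_r$. By \eqref{eq:restricted}, $x^*$ is strongly stationary for each $\MPCC(J_r)$. Given a pattern $\sigma$, statement (b) provides $\nu\in\Omega$ with $N(\nu)\subset\bar\sigma$ and $|N(\nu)|\le d$. The set $N(\nu)$ contains an inclusion-minimal member of $\{N(\nu'):\nu'\in\Omega\}$. That member is consistent and has size at most $d$, so it is some $V_r$. Then $J_r\subset\sigma$.

For $d=0$, all the sets $J$, $J_r$, and $K$ are empty, which gives the last assertion.
\end{proof}

Statement (d) says that $x^*$ remains stationary when the ReLU equation at every kink outside $K$ is relaxed to the convex inequality $x_i^\ell\ge\max(z_i^\ell,0)$. In (e), the feasible sets of the problems $\MPCC(J_r)$ cover that of \eqref{eq:mpcc}.

In \cite{YBL}, constraints enter through the Lagrangian. To recover that form, fix $\mu\ge0$ with $\mu^TG(x^*)=0$ and apply Theorem~\ref{thm:main} to the unconstrained problem with objective $f+\mu^Tc$. By \eqref{eq:defect}, its defect is at most $m-\rank A$, which is zero in general position. In that case $x^*$ is strongly stationary for \eqref{eq:mpcc} if and only if it is directionally stationary for $F+\mu^TG$ for some such $\mu$. This is the corrected form of \cite[Theorem 2]{YBL}.

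The network was used only in Lemma~\ref{lem:farkas}. For any MPCC with differentiable data, Farkas' lemma shows in the same way that linearized B-stationarity is completeness of the polyhedron of biactive multipliers. Theorem~\ref{thm:main} therefore holds for every such MPCC, with linearized B-stationarity in (a) and biactive pairs in place of kinks.

\section{Examples and Limits of the Equivalence}\label{sec:limits}

We first test the bounds of Theorem~\ref{thm:main} on an explicit family of problems, and then show that there is no such theorem for Clarke stationarity.

\subsection{Sharpness of the Bounds}

\begin{proposition}\label{prop:sharp}
For every $d\ge1$ there is a problem \eqref{eq:embedded}, with one layer and linear $f$ and $c$, that has a stationary point of defect $d$ with the following properties. Statement (b) requires $|J|=d$, statement (c) requires $2^d$ multipliers, statement (d) requires $|K|\ge2^d-1$, and statement (e) requires $k\ge2^d$.
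\end{proposition}

\begin{proof}
Index $m=2^d-1$ inputs and neurons by the words $p\in\{\pm1\}^j$, $0\le j<d$, viewed as the inner nodes of a binary tree. Let $x^1_p=\ReLU(x_p)$ and $x^*=0$. For $t\in\R^d$ and a word $p$ of length $j$, define
\[
 \nu_{(p,\pm)}(t)=\pm t_{j+1}-1+\sum_{i=1}^{j}(1-p_it_i).
\]
This is an injective affine map, which we write as $\nu(t)=\nu(0)+Bt$. With $u_{(p,+)}=x^1_p$ and $u_{(p,-)}=x^1_p-x_p$, take $f=\nu(0)^Tu$ and $c=(B^Tu,-B^Tu)$. Identity \eqref{eq:identity} gives $\Omega=\{\nu(t):t\in\R^d\}$, so the defect is $d$.

For $s\in\{\pm1\}^d$, let $J_s=\{(s_1\cdots s_{j-1},\,s_j):j=1,\ldots,d\}$ be the set of literals along the path $s$. Every pattern contains exactly one $J_s$. The vector $\nu(s)$ vanishes on $J_s$. At a word $p$ that is not a prefix of $s$, the sum in its definition is at least $2$, so both entries are nonnegative. Thus $\nu(s)$ is $J_s$-strong, and $x^*$ is stationary.

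Now suppose that $\nu(t)$ is nonnegative on $J_s$, and put $S_j=\sum_{i\le j}(1-s_it_i)$, with $S_0=0$. The entry at the $j$th literal of $J_s$ is $2S_{j-1}-S_j$, so $S_j\le0$ for all $j$ by induction. The two entries of the $j$th neuron on the path add up to $2S_{j-1}-2<0$. Hence $\bar J_s\subset N(\nu(t))$.

It follows that if $x^*$ is strongly stationary for $\MPCC(J)$, and some pattern contains both $J$ and $J_s$, then $J_s\subset J$. In (b) this forces $|J|=d$. In (d) it forces $K$ to contain every neuron of every path. In (e) it forces $k\ge2^d$, because a consistent set contains at most one $J_s$.

For (c), let $\nu(t)$ be $J$-strong with $|J|\le d$. Then $J=J_s$ for some $s$, and $\nu_J(t)=0$ gives $S_1=\cdots=S_d=0$, that is, $t=s$. The convex hull in (c) therefore corresponds to the convex hull of some vertices of the cube $[-1,1]^d$. In this cube, $S_d\le0$ holds only at $t=s$. Completeness thus requires every vertex $s$.
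\end{proof}

The lower bounds for (b), (c), and (e) also occur without constraints. Take the sum of $d$ copies of \eqref{eq:abs} in separate variables. In the $i$th copy, the two neurons have multipliers $\nu^\pm=2\mp t_i$ and $\nu^\pm=-1\pm t_i$, with $t_i$ free. The second neuron always has a negative entry, so every admissible $J$ involves all $d$ second neurons, and a $J$-strong multiplier has $t\in\{\pm1\}^d$. A pattern with signs $s$ at these neurons requires $s_it_i\ge1$ for all $i$, so again all $2^d$ choices are needed.

\subsection{Clarke Stationarity in General Position}\label{sec:clarke}

One might hope to keep Clarke stationarity in the equivalence by weakening the sign conditions on the multipliers, for instance to C-stationarity. The next theorem excludes every repair of this kind.

\begin{theorem}\label{thm:clarke}
Consider problems \eqref{eq:embedded} with no constraints, linear $f$, two ReLU layers, and kinks in general position at $x^*=0$.
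\begin{enumerate}
\item[(a)] There are two such problems, with the same layer sizes, for which \eqref{eq:kkt} has the same unique solution, although $0\in\partial F(0)$ holds for only one of them.
\item[(b)] For rational data, deciding whether $0\in\partial F(0)$ is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In general position, the equation $Ah=z-M\max(z,0)$ can be solved for every $z\in\R^m$, and its solutions $h$ produce the kink inputs $z$. Hence every pattern occurs on a nonempty open cone of directions. These cones together are dense in $\R^n$, so $\partial F(0)$ is the convex hull of the gradients associated with the $2^m$ patterns. By Carath\'eodory's theorem, $0\in\partial F(0)$ has a certificate consisting of at most $n+1$ patterns, which can be checked by linear programming. The problem in (b) is therefore in NP.

Let $H=(V,E)$ be a graph with arbitrarily oriented edges. Use one input for each vertex $i$ and each edge $e$, and set
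\begin{gather*}
 x^1_i=\ReLU(x_i+1),\qquad x^1_e=\ReLU(x_e),\\
 x^2_i=\ReLU\Big(x^1_i-1+\sum_{e=(i,j)}x^1_e-\sum_{e=(j,i)}x^1_e\Big),\qquad
 f=3\sum_{i\in V}x^2_i-\sum_{i\in V}x_i-\sum_{e\in E}x_e.
\end{gather*}
The kinks at the origin are the neurons $x^1_e$ and $x^2_i$. The matrix $A$ is the identity, so general position holds. System \eqref{eq:kkt} has the unique solution
\begin{equation}\label{eq:same}
 (\nu^+,\nu^-)=(0,1)\text{ at }x^1_i,\qquad(-1,1)\text{ at }x^1_e,\qquad(2,1)\text{ at }x^2_i .
\end{equation}

Describe a pattern by its slopes $\kappa\in\{0,1\}^{V\cup E}$. The associated gradient has entry $3\kappa_i-1$ at a vertex $i$ and entry $3\kappa_e(\kappa_i-\kappa_j)-1$ at an edge $e=(i,j)$. Thus $0\in\partial F(0)$ if and only if some random $\kappa$ satisfies
\[
 \mathbb E[\kappa_i]=\tfrac13\quad(i\in V),\qquad \mathbb E[\kappa_e(\kappa_i-\kappa_j)]=\tfrac13\quad(e=(i,j)\in E).
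\]
Since $\kappa_e(\kappa_i-\kappa_j)\le\kappa_i-\kappa_i\kappa_j$, these equations force $\kappa_i\kappa_j=0$ almost surely on every edge. Conversely, if the vertex slopes have this property and have mean $1/3$, the choice $\kappa_e=\kappa_i$ satisfies the edge equations. Therefore $0\in\partial F(0)$ if and only if $H$ has a random independent set that contains each vertex with probability $1/3$.

Every $3$-colorable graph has such a set, namely a uniformly random color class. No graph containing $K_4$ has one. The graph $K_{2,3}$ and the graph formed by $K_4$ and an isolated vertex both have five vertices and six edges. Together with \eqref{eq:same}, this proves (a).

For hardness we reduce from $3$-colorability, which is NP-complete \cite{GJS}. Given a graph $\Gamma$, let $H$ be its Cartesian product with a triangle. The vertices of $H$ are the pairs $(\gamma,r)$ with $r\in\mathbb Z_3$. Two pairs are adjacent if they have the same $\gamma$, or if they have the same $r$ and adjacent first components. If $\chi$ is a $3$-coloring of $\Gamma$, then $\chi(\gamma)+r$ is a $3$-coloring of $H$, so $0\in\partial F(0)$. Conversely, if $0\in\partial F(0)$, the random independent set has expected size $|V(\Gamma)|$. Some independent set then contains exactly one vertex $(\gamma,r)$ for each $\gamma$, and $\gamma\mapsto r$ is a $3$-coloring of $\Gamma$.
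\end{proof}

Two layers are the threshold for hardness. For one layer in general position the gradient is affine in $\kappa$, and Clarke stationarity is a linear feasibility problem.

The example $H=K_{2,3}$ also shows that the formula for the generalized gradient in \cite[Proposition 1]{YBL} needs a convex hull. Here $0\in\partial F(0)$, but no choice of slopes in $[0,1]$ gives the zero vector: the vertex entries require $\kappa_i=1/3$ for all $i$, and then every edge entry is $-1$.

\section{Conclusions and Future Research}

We have extended the correspondence between the embedded and complementarity formulations from networks in general position to all ReLU networks. The departure from strong stationarity is controlled by the defect alone, however many neurons are at a kink. The correspondence concerns directional stationarity. Clarke stationarity depends on information that the multipliers do not contain.

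Two quantitative gaps remain. The best bound in Theorem~\ref{thm:main}(d) lies between $2^d-1$ and $2^{d+1}-d-2$, and the best bound in (e) lies between $2^d$ and $\binom{2d}{d}$. In both cases the two values agree for $d\le1$, and we have not determined the exact value for larger $d$. Our proofs also establish only the existence of the set $K$ and of the multipliers. It would be useful to recover them from the iterates of an MPCC solver.

\end{document}
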